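# Identifying Arbitrarily Many Types in Generalized Random Utility Models with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized random utility models in which each agent belongs to one of finitely many latent types. We prove that, when intrinsic utilities are distinct, rankings identify the number of types, their shares and their preference parameters up to scale. The noise may be unknown, correlated across alternatives and different across types, within a dense nonparametric class. There is no bound on the number of types and no genericity condition on them, even with three alternatives and one agent characteristic. For known normal, normal-mixture and Gumbel noise, we give conditions under which first choices suffice. These results correct and extend the identifiability theorem of Azari Soufiani, Diao, Lai and Parkes (2013), which we show to be false as stated.

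## 1 Introduction

In a generalized random utility model (GRUM), an agent ranks alternatives by a utility with three components: an intrinsic value, an interaction between her characteristics and those of the alternative, and noise. Heterogeneity is modeled by letting the interaction depend on an unobserved type. A researcher who fits such a model wants to interpret the types as market segments, and this is justified only if the data determine them.

Azari Soufiani et al. [3] state that the types are identified whenever the noise has a known "nice" distribution, such as the normal or the exponential. Their proof treats one pair of alternatives at a time. A pair reveals only a projection of the distribution of types, and the proof tacitly uses the same relabeling of types for every pair. Since finitely many projections do not determine a finite set of points, identification has to come from the joint comparison of several alternatives.

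### 1.1 Our Contributions

Our main result, Theorem 1, identifies any number of types without knowledge of the noise. Each type may have its own noise density, equal to a normal density times an unknown entire function of subexponential growth. The only added condition on the parameters is that intrinsic utilities are distinct. It follows that, among known i.i.d. noise densities, all but a meager set give identifiability (Corollary 1).

Theorem 2 needs only each agent's first choice. It covers probit, correlated probit, mixture-of-normals and logit noise. Given a bound on the number of types, finitely many values of the agent characteristics are enough (Corollary 2).

Some restriction on both the intrinsic utilities and the noise is unavoidable (Proposition 1). Theorem 2 of [3] fails for normal noise when intrinsic utilities are equal, and for exponential noise even when they are distinct. The second counterexample extends to every Gamma distribution with integer shape, which refutes a conjecture in the supplement of [3].

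### 1.2 Related work

Without characteristics, mixtures of $S\ge2$ Plackett–Luce models are not identifiable from rankings of fewer than $2S$ alternatives [16]. Zhao, Liu and Xia [15] allow characteristics, but assume that the mixture without them is identifiable, so the number of alternatives still bounds the number of types. Grün and Leisch [8] give sufficient conditions for multinomial logit mixtures.

Fox et al. [6] identify general distributions of coefficients under logit noise, and Allen and Rehbeck [1] do so under unknown noise. Both use regressors that vary separately for each alternative. In a GRUM the alternatives are fixed, and the same agent characteristics enter every utility.

For binary outcomes, Auder, Gassiat and Loum [2] allow an unknown link and type-specific intercepts. They require covariates with full support and linearly independent coefficient vectors, so there are no more types than covariates. Li, Zhang and Bing [12] strengthen this for the logistic link. The problem of matching types across pairs does not arise with binary outcomes.

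Several of our tools are borrowed. Lemma 1 adapts the argument of Deneufchâtel et al. [5] for the independence of Chen's iterated integrals [4]. The recursion for normal orthant probabilities is classical (see [11]). Our noise class extends the densities of Gallant and Nychka [7], and Corollary 2 uses Sontag's dimension count [14]. Two of the counterexamples use the standard finite-difference construction of point sets with equal projections (see [13] for this problem).

## 2 Model

There are $M\ge2$ alternatives, with observed characteristics $z_1,\dots,z_M\in\mathbb R^L$. An agent has an observed row vector of characteristics $x\in\mathbb R^K$, and has type $s\in\{1,\dots,S\}$ with probability $\gamma_s>0$. She ranks the alternatives by

$$u_m=\delta_m+xW^sz_m+\epsilon_m. \tag{1}$$

The type and the noise vector $\epsilon$ are jointly independent of $x$. The $K\times L$ matrices $W^s$ are pairwise distinct. As in [3], each $W^s$ is nonzero and the vectors $z_m-z_M$ span $\mathbb R^L$.

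A *parameter* is $\theta=(\delta,(\gamma_s,W^s)_{s\le S})$. Two parameters are *equivalent* if they agree after relabeling the types and adding a constant to all entries of $\delta$. We write $\theta/\sigma$ for the result of dividing $\delta$ and every $W^s$ by $\sigma$.

The researcher knows the distribution of the agent's response for every $x$ in a set $\mathcal X\subseteq\mathbb R^K$ of positive Lebesgue measure. This set need not contain the origin. The responses *identify* $\theta$ if every parameter generating the same distributions, with any finite number of types, is equivalent to $\theta$.

## 3 Identifiability

We first show what can go wrong, and then give the positive results. All proofs are in the appendix.

### 3.1 Obstructions to Identifiability

**Proposition 1.** *In each of the following cases the noise is known and common to all types, and there are two inequivalent parameters with the given $\delta$.*

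*(a) If $L=M-1$, $\delta$ is constant and the noise is i.i.d. with a density, they can be chosen to have the same ranking distribution for all $x$.*

*(b) If $L\ge2$, then for any $\delta$ and any noise density they can be chosen to have the same pairwise comparison probabilities for all $x$.*

*(c) If $L\ge2$, $\delta$ has distinct entries, $\mathcal X$ is bounded and the noise is i.i.d. Gamma with integer shape, they can be chosen to have the same ranking distribution for all $x\in\mathcal X$.*

Parts (a) and (c) contradict Theorem 2 of [3] for normal and exponential noise, respectively. Part (b) shows that, for $L\ge2$, no argument using only pairwise comparisons can establish that theorem for any noise.

### 3.2 Identifiability with Unknown Noise

An entire function $p$ on $\mathbb C^d$ has *minimal type* if for every $\eta>0$ there is $C_\eta$ with $|p(z)|\le C_\eta e^{\eta|z|}$.

**Definition 1.** *A density on $\mathbb R^M$ is **near-normal with scale $\sigma$** if it is the $\mathcal N(0,\sigma^2I)$ density multiplied by an entire function $p$ of minimal type.*

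The class allows skewness, multimodality and dependence across alternatives. For each fixed $\sigma$, polynomial factors already give an $L^1$-dense set of densities.

**Theorem 1.** *Consider two models with parameters $\theta$ and $\theta'$. Suppose every type in the first has near-normal noise with scale $\sigma$, and every type in the second has near-normal noise with scale $\sigma'$. The factors $p$ may differ across types and across models. If the entries of $\delta$ are distinct and the ranking distributions agree for all $x\in\mathcal X$, then $\theta/\sigma$ and $\theta'/\sigma'$ are equivalent.*

**Remark 1.** The growth condition is sharp. If any positive exponential rate were allowed, the factor $e^{b\cdot\epsilon-\sigma^2|b|^2/2}$ with small $b$ would translate the noise, and $\delta$ would not be identified.

**Corollary 1.** *In the space of probability densities on $\mathbb R$ with the $L^1$ metric, there is a dense $G_\delta$ set of densities $\phi$ with the following property. When the noise is known to be i.i.d. with density $\phi$, rankings identify every parameter whose $\delta$ has distinct entries. This holds for all $M,K,L$, all admissible $z_1,\dots,z_M$ and all nonempty open $\mathcal X$.*

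To explain the idea, let $\Phi$ be the standard normal cdf. For real affine functions $\lambda_1,\dots,\lambda_n$ of one variable, define

$$J_\emptyset=1,\qquad J_{\lambda_1\cdots\lambda_n}(t)=\int_0^tJ_{\lambda_2\cdots\lambda_n}(\tau)\,d\Phi(\lambda_1(\tau)).$$

Take $M=3$, $K=1$ and standard normal noise, so that a type has mean utilities $v=\delta+ta$ at $x=t$. The probability that it ranks alternative 1 first is

$$c_1+c_2J_{\lambda_2}+c_3J_{\lambda_3}+J_{\lambda_2\lambda_{3|2}}+J_{\lambda_3\lambda_{2|3}},\qquad \lambda_j=\frac{v_1-v_j}{\sqrt2},\quad \lambda_{k|j}=\frac{v_1+v_j-2v_k}{\sqrt6},$$

where the constants $c_j$ depend only on $\delta$. A single integral records one projection of $a$. A nonzero double integral records two projections *together*, which is the information that pairwise comparisons lose. The next lemma shows that it survives mixing.

The function $J_{\lambda_1\cdots\lambda_n}$ vanishes if some $\lambda_k$ is constant, and changes sign if one $\lambda_k$ is negated. We therefore call $b+yt$ a *letter* if $y\neq0$ and either $b>0$, or $b=0$ and $y>0$. We call $b$ its *intercept*. A *word* is a finite sequence of letters. Let $\mathcal F$ be the field of quotients of one-variable entire functions of minimal type.

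**Lemma 1.** *The functions $e^qJ_w$, where $w$ is a word and $q$ is a real polynomial with $q(0)=0$, are linearly independent over $\mathcal F$.*

Two further steps give Theorem 1. The unknown factors $p$ do not affect the longest words (Lemma 3). Moreover, the difference of two distinct mixtures contains a longest word that cannot cancel, for a suitable subset of alternatives (Lemmas 4 and 5).

### 3.3 Identifiability from First Choices

**Theorem 2.** *Suppose the noise is known and common to all types. First-choice probabilities on $\mathcal X$ identify $\theta$ in each of the following cases.*

*(a) The noise is i.i.d. normal, and $\delta$ has distinct entries.*

*(b) The noise is a finite mixture of nondegenerate multivariate normals, and $\delta$ lies outside a finite union of hyperplanes that depends only on the noise.*

*(c) The noise is i.i.d. standard Gumbel, and the numbers $e^{\delta_m-\delta_M}$, $m<M$, are algebraically independent over $\mathbb Q$.*

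Each condition holds for almost every $\delta$, and none involves $S$, the shares or the matrices $W^s$.

**Corollary 2.** *Fix a known noise distribution, common to all types, as in Theorem 1 or 2. Restrict attention to models with at most $S$ types, and let $N>2\big(S(KL+1)+M-2\big)$. For almost every $(x_1,\dots,x_N)$, the corresponding theorem holds with $\mathcal X$ replaced by $\{x_1,\dots,x_N\}$.*

## 4 Conclusions

Variation in a single agent characteristic can identify arbitrarily many types over a fixed set of alternatives, even when the noise is unknown within a dense class. When $L\ge2$, breaking rankings into pairs destroys this property.

Our results concern exact probabilities and give no estimation rates. We do not claim to identify the factors $p$. We also leave open which patterns of ties in $\delta$ are harmless, and whether other particular densities, such as Gamma densities with non-integer shape, give identifiability.

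## Appendix: Proofs

### A.1 On Iterated Integrals

By Cauchy's estimates, $\mathcal F$ is closed under differentiation. Also, *an entire function in $\mathcal F$ has minimal type*. This follows from two standard inequalities for the Nevanlinna characteristic [9, Chapter 1]:

$$\mathrm T(R,g/h)\le \mathrm T(R,g)+\mathrm T(R,h)+O(1),$$

$$\mathrm T(R,f)\le\log^+\max_{|t|=R}|f(t)|\le3\,\mathrm T(2R,f)\quad\text{for entire }f.$$

*Proof of Lemma 1.* For a letter $\lambda=b+yt$ we have $\Phi(\lambda)'=c_\lambda e^{q_\lambda}$, where $c_\lambda\neq0$ and $q_\lambda=-y^2t^2/2-byt$. The polynomial $q_\lambda$ determines the letter.

Suppose there is a nontrivial relation $\sum f_{q,w}e^qJ_w=0$. Choose one whose maximal word length $n$ is least, and among these one with the fewest terms of length $n$. After division by the factor $f_{q,w}e^q$ of one such term, we may assume that this term is $1\cdot J_{w_0}$.

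Differentiate the relation. The result has no longer words and has fewer terms of length $n$, so all its coefficients vanish. For each term of length $n$ in the original relation, this says that $(f_{q,w}e^q)'=0$. Thus $f_{q,w}$ is a nonzero multiple of $e^{-q}$. It is entire and therefore has minimal type, which forces $q=0$. So all terms of length $n$ are constant multiples of functions $J_w$.

If $n=0$, the relation reads $1=0$. Otherwise write $w_0=\lambda w_1$ and $f=f_{q_\lambda,w_1}$, which may be zero. The coefficient of $e^{q_\lambda}J_{w_1}$ in the differentiated relation gives $f'+q_\lambda'f+c_\lambda=0$. Hence

$$f=e^{-q_\lambda}\big(C-\Phi(\lambda)\big)$$

for a constant $C$. This function is entire. Since $\Phi(\lambda)$ has different limits at $+\infty$ and $-\infty$, it grows like $e^{y^2t^2/2+byt}$ along at least one half-line. This contradicts $f\in\mathcal F$. ∎

By Lemma 1, a function in the $\mathcal F$-span of the $e^qJ_w$ has a well-defined *length-$n$ part*, namely the sum of its terms with $|w|=n$.

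### A.2 On Normal and Near-Normal Choice Probabilities

Let $u\sim\mathcal N(v,\Sigma)$ with $\Sigma$ positive definite. For a sequence $\rho=(i_0,\dots,i_n)$ of distinct alternatives, put $D_k=u_{i_0}-u_{i_k}$ and

$$\ell^\rho_k(v)=\frac{E[D_k\mid D_1=\dots=D_{k-1}=0]}{\operatorname{sd}(D_k\mid D_1,\dots,D_{k-1})},\qquad 1\le k\le n.$$

The formula for normal conditional means gives the following triangular structure.

**(T)** The function $\ell^\rho_k$ is linear, depends only on differences among $v_{i_0},\dots,v_{i_k}$, and has a strictly negative coefficient on $v_{i_k}$.

In particular, $\ell_1^\rho(v),\dots,\ell_n^\rho(v)$ determine $(v_{i_0},\dots,v_{i_n})$ up to an additive constant. For $\Sigma=I$,

$$\ell_k^\rho(v)=\sqrt{\frac{k}{k+1}}\left(\frac{v_{i_0}+\dots+v_{i_{k-1}}}{k}-v_{i_k}\right). \tag{2}$$

Write $J[\rho;\delta,a]$ for $J_{\lambda_1\cdots\lambda_n}$ with $\lambda_k(t)=\ell^\rho_k(\delta)+t\,\ell_k^\rho(a)$.

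Fix a set $A$ of alternatives and $i\in A$. For a sequence $\rho$ in $A$ that starts at $i$, let $G_\rho(v)>0$ be the probability that $u_i>u_j$ for all $j\in A\setminus\rho$, conditional on $u_j-u_i=0$ for all $j\in\rho$. Then $G:=G_{(i)}$ is the probability that $i$ is best in $A$, and $G_\rho=1$ when $\rho$ exhausts $A$. All these functions are entire in $v$.

**Lemma 2.** *Summing over all sequences $\rho$ of distinct elements of $A$ that start at $i$,*

$$G(\delta+ta)=\sum_\rho G_\rho(\delta)\,J[\rho;\delta,a](t). \tag{3}$$

*Moreover, $G_\rho(\delta+ta)$ is a real linear combination of functions $J_w$ with $|w|\le|A\setminus\rho|$.*

*Proof.* Let $\rho=(i_0,\dots,i_n)$. Under the conditioning, the differences $u_i-u_j$, $j\in A\setminus\rho$, are jointly normal, with means linear in $v$ and covariance independent of $v$. The derivative of their orthant probability with respect to the $j$th mean is the density of the $j$th difference at zero, times the conditional probability that the others are positive. Thus

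$$dG_\rho=\sum_{j\in A\setminus\rho}G_{(\rho,j)}\;d\Phi\big(\ell_{n+1}^{(\rho,j)}\big).$$

Integrate along $v=\delta+ta$ from $t=0$ and iterate. ∎

**Lemma 3.** *Let $\epsilon$ be near-normal with scale 1, and let $F(v)$ be the probability that $i$ is best in $A$ under utilities $v+\epsilon$. Then $F$ is entire, and $F(\delta+ta)$ lies in the $\mathcal F$-span of the $e^qJ_w$. Its part of length $|A|-1$ is*

$$\sum_\rho J[\rho;\delta,a],$$

*where $\rho$ runs over the orderings of $A$ that start at $i$, and $\ell^\rho_k$ is given by (2).*

*Proof.* We use the classical Borel transform of the factor $p(z)=\sum_\alpha p_\alpha z^\alpha$. Cauchy's estimates and minimal type give $\alpha!\,|p_\alpha|\le C_\eta\eta^{|\alpha|}$ for every $\eta>0$. Therefore $\sum_\alpha\alpha!\,p_\alpha b^{-\alpha}$ converges uniformly on every torus $|b_1|=\dots=|b_M|=\eta$. Let $\nu_\eta$ be the complex measure with this density relative to the uniform probability measure on the torus. For entire $f$,

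$$\Lambda f:=\int f\,d\nu_\eta=\sum_\alpha p_\alpha\,\partial^\alpha f(0)$$

does not depend on $\eta$. In particular $\Lambda_b[e^{b\cdot\epsilon}]=p(\epsilon)$.

Take $\Sigma=I$ in the definition of $G$. Fubini's theorem and completing the square give

$$F(v)=\Lambda_b\big[e^{b\cdot b/2}G(v+b)\big],\qquad \Lambda_b\big[e^{b\cdot b/2}\big]=1.$$

The second identity expresses that the noise density integrates to one.

Apply (3) with base point $v$, direction $b$ and $t=1$. By analyticity it holds for complex $b$, and it reads

$$G(v+b)=G(v)+\sum_{\rho\neq(i)}G_\rho(v)\,e^{-\frac12\sum_k\ell_k^\rho(v)^2}\,h_\rho(v,b),$$

where, for $\rho=(i_0,\dots,i_n)$,

$$h_\rho(v,b)=\int_{1>\tau_1>\dots>\tau_n>0}\ \prod_{k=1}^n\frac{\ell^\rho_k(b)}{\sqrt{2\pi}}\,e^{-\tau_k\ell^\rho_k(v)\ell^\rho_k(b)-\tau_k^2\ell^\rho_k(b)^2/2}\,d\tau .$$

Put $g_\rho(v)=\Lambda_b[e^{b\cdot b/2}h_\rho(v,b)]$, an entire function. Computing it with $\nu_\eta$ gives $|g_\rho(v)|\le C'_\eta e^{C\eta|v|}$, with $C$ independent of $\eta$. So $g_\rho$ has minimal type, and

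$$F(v)=G(v)+\sum_{\rho\ne(i)}g_\rho(v)\,e^{-\frac12\sum_k\ell_k^\rho(v)^2}\,G_\rho(v).$$

Restrict to $v=\delta+ta$. By Lemma 2, the last sum lies in the required span and involves only words of length at most $|A|-2$. The claim now follows from (3). ∎

### A.3 On Identifiability

For a nonempty set $B$ of alternatives, let $V_B$ be $\mathbb R^B$ modulo constant vectors, and let $V=V_{\{1,\dots,M\}}$. Let $\mu$ be a nonzero, finitely supported signed measure on $V$ with total mass zero. Write $\mu_B$ for its image in $V_B$, and call $B$ *active* if $\mu_B\ne0$. The full set is active, and no singleton is.

**Lemma 4.** *Let $B$ be an active set of least size, and let $\rho=(i_0,\dots,i_n)$ be any ordering of $B$. Then $\mu_B$ has an atom $a^*$ with $\ell_k^\rho(a^*)\ne0$ for all $k$.*

*Proof.* For each $j\in B$ we have $\mu_{B\setminus\{j\}}=0$. So every atom $a$ of $\mu_B$ has a companion atom $a+ce_j$ with $c\ne0$, where $e_j$ is the $j$th unit vector.

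Start from any atom. For $k=1,\dots,n$ in turn, if $\ell_k^\rho$ vanishes at the current atom, move to a companion in direction $e_{i_k}$. By (T), this makes $\ell^\rho_k$ nonzero and leaves $\ell^\rho_1,\dots,\ell^\rho_{k-1}$ unchanged. ∎

**Lemma 5.** *Let $\Sigma=I$ and let $\delta$ have distinct entries. Suppose $\rho=(i_0,\dots,i_n)$ satisfies $\delta_{i_0}>\dots>\delta_{i_n}$. Then every $\ell_k^\rho(\delta)$ is positive. If $\rho'\ne\rho$ has the same length and first element, and $|\ell_k^{\rho'}(\delta)|=\ell_k^\rho(\delta)$ for all $k$, then*

$$\sum_{j\in\rho'}\delta_j>\sum_{j\in\rho}\delta_j.$$

*Proof.* Positivity follows from (2). Let $\bar\delta_k$ be the average of $\delta_{i_0},\dots,\delta_{i_k}$, and let $\bar\delta'_k$ be the corresponding average along $\rho'$. By (2),

$$\bar\delta_k=\bar\delta_{k-1}-\frac{\ell_k^\rho(\delta)}{\sqrt{k(k+1)}},$$

and similarly for $\rho'$. Since $\bar\delta_0=\bar\delta'_0$, we get $\bar\delta_n'\ge\bar\delta_n$. Equality requires $\ell_k^{\rho'}(\delta)=\ell_k^\rho(\delta)$ for all $k$. In that case all running averages agree, so the two sequences have the same values of $\delta$, and $\rho'=\rho$. ∎

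**Reduction to a line.** The following setup is common to both theorems. In Theorem 1, first divide each model's utilities by its scale, so that $\sigma=\sigma'=1$.

We use only probabilities that an alternative is best in a set. These are real-analytic in $x$, so agreement on $\mathcal X$ implies agreement on $\mathbb R^K$. Choose $x_0$ such that $W\mapsto x_0W$ is injective on the finite set $\{0\}\cup\{W^s\}\cup\{W'^s\}$, and take $x=tx_0$. Type $s$ then has utilities $\delta+ta^s+\epsilon$, where $a^s_m=x_0W^sz_m$.

Because the $z_m-z_M$ span $\mathbb R^L$, different matrices give different points of $V$, and none of the types gives zero. With $[a]$ denoting a unit point mass, put

$$\mu=\sum_s\gamma_s[a^s]-\sum_s\gamma_s'[a'^s].$$

It suffices to prove that $\delta-\delta'$ is constant and that $\mu=0$.

*Proof of Theorem 1.* **Step 1: intrinsic utilities.** Take a pair $i,j$ with $a_i^1\ne a_j^1$, ordered so that $b=(\delta_i-\delta_j)/\sqrt2>0$. Let $b'=(\delta_i'-\delta_j')/\sqrt2$, and apply Lemma 3 to $A=\{i,j\}$.

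In the first model, the length-one part of the probability that $i$ beats $j$ is a nonempty positive combination of functions $J_\lambda$ whose letters have intercept $b$. In the second model, all letters have intercept $|b'|$, and their coefficients are negative if $b'<0$. Lemma 1 gives $b'=b$.

Since $a^1$ is not constant, the pairs with $a_i^1\neq a_j^1$ form a connected graph on all alternatives. So $\delta-\delta'$ is constant, and we may take $\delta'=\delta$.

**Step 2: types.** Suppose $\mu\ne0$. Let $B$ be an active set of least size, and let $\rho=(i_0,\dots,i_n)$ list it in decreasing order of $\delta$. Take $a^*$ from Lemma 4. Then $J[\rho;\delta,a^*]=J_{w^*}$ for a word $w^*$ whose intercepts $\ell_k^\rho(\delta)$ are all positive.

The probability that $i_0$ is best in $B$ is the same in both models. Comparing length-$n$ parts by Lemma 3 gives

$$\sum_{\rho'}\int J[\rho';\delta,a]\,d\mu_B(a)=0,$$

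where $\rho'$ runs over the orderings of $B$ that start at $i_0$.

A term can equal $\pm J_{w^*}$ only if $|\ell_k^{\rho'}(\delta)|=\ell_k^\rho(\delta)$ for all $k$. All orderings of $B$ have the same sum of $\delta$, so Lemma 5 forces $\rho'=\rho$. The intercepts are then positive, so the slopes must agree exactly, and (T) gives $a=a^*$. The coefficient of $J_{w^*}$ is therefore $\mu_B(\{a^*\})\ne0$. This contradicts Lemma 1. ∎

*Proof of Theorem 2.* We first recover $\delta$ at $x=0$ by the usual inversion argument [10]. Suppose $\delta-\delta'$ is not constant, and let $i$ maximize $\delta_i-\delta'_i$. Then $\delta_i-\delta_j\ge\delta_i'-\delta_j'$ for all $j$, with strict inequality for some $j$. The noise has a positive density, so $i$ is chosen strictly more often in the first model, a contradiction. We may thus take $\delta'=\delta$. Suppose that $\mu\ne0$.

**(a)** Normalize the noise to be standard normal. Among active sets of least size, choose $B$ to maximize $\sum_{j\in B}\delta_j$. Define $\rho$, $a^*$ and $w^*$ as in Step 2 above. Apply (3) with $i=i_0$ and $A=\{1,\dots,M\}$. The length-$n$ parts give

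$$\sum_{\rho'}G_{\rho'}(\delta)\int J[\rho';\delta,a]\,d\mu(a)=0, \tag{4}$$

where $\rho'$ now runs over all sequences of $n+1$ distinct alternatives that start at $i_0$.

Suppose $\rho'\ne\rho$ has the same absolute intercepts as $\rho$. By Lemma 5 its underlying set has a larger sum of $\delta$, so that set is not active, and its integral in (4) vanishes. The coefficient of $J_{w^*}$ is therefore $G_\rho(\delta)\mu_B(\{a^*\})\ne0$, a contradiction.

**(b)** Write the noise as $\sum_r\omega_r\mathcal N(\beta_r,\Sigma_r)$ with $\omega_r>0$. Let $\ell_k^{r,\rho}$ be the linear form associated with $\Sigma_r$, and consider the finitely many affine functions $f_k^{r,\rho}(\delta)=\ell_k^{r,\rho}(\delta+\beta_r)$. Exclude their zero sets, together with the zero sets of those pairwise sums and differences that do not vanish identically. This is the finite union of hyperplanes in the statement.

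Let $\rho=(i_0,\dots,i_n)$ order an active set $B$ of least size, and take $a^*$ from Lemma 4 with $\Sigma=\Sigma_1$. The analogue of (4) is a sum over pairs $(r,\rho')$, with base points $\delta+\beta_r$ and positive weights. The term for $(1,\rho)$ and $a^*$ is $\pm J_{w^*}$ for a word $w^*$ with nonzero intercepts.

If $(r,\rho')$ contributes to $J_{w^*}$, then our choice of $\delta$ implies that $f_k^{r,\rho'}=\pm f_k^{1,\rho}$ identically, for each $k$. Suppose inductively that $\rho'$ begins with $i_0,\dots,i_{k-1}$. By (T), each of these two functions involves exactly one further coordinate, with a negative coefficient. So the next element of $\rho'$ is $i_k$, and the sign is $+$.

Thus every contributing pair has $\rho'=\rho$ and the same affine functions as $(1,\rho)$. Since the intercepts are nonzero, it contributes only through the atom $a^*$, and with the same sign. The coefficient of $J_{w^*}$ is $\pm\mu_B(\{a^*\})$ times a positive number, a contradiction.

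**(c)** Put $\zeta_m=e^{\delta_m-\delta_M}$, and represent each atom of $\mu$ with $a_M=0$. The logit formula for choosing alternative $M$ gives

$$\sum_a\frac{\mu(\{a\})}{Q_a}=0,\qquad Q_a=1+\sum_{m<M}\zeta_me^{ta_m}.$$

Choose a $\mathbb Z$-basis $g_1,\dots,g_d$ of the additive group generated by the coordinates of all atoms. The functions $y_j=e^{tg_j}$ are algebraically independent over $\mathbb R$, so we may treat them as indeterminates. By hypothesis, $\mathbb Q[\zeta]$ is a polynomial ring.

In the unique factorization domain $\mathbb Q[\zeta][y^{\pm1}]$, each $Q_a$ is irreducible, because it has degree one in $\zeta_1$ with a unit leading coefficient. No two are associates, because they are distinct and each has $\zeta$-free term 1. They are therefore pairwise coprime in $\mathbb Q(\zeta)[y^{\pm1}]$, and remain so after extending the coefficient field to $\mathbb R$.

Since $a\ne0$, each $Q_a$ has at least two monomials in $y$ and is not a unit. Clearing denominators shows that $Q_a$ divides the constant $\mu(\{a\})$. Hence $\mu(\{a\})=0$, a contradiction. ∎

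### A.4 On Generic Noise and Finite Designs

*Proof of Corollary 1.* Hermite functions are complete in $L^2$, and $\|f^2-g^2\|_1\le\|f-g\|_2\|f+g\|_2$. Approximating $\sqrt\phi$ therefore shows that densities of the form $P(t)^2e^{-t^2/2}$, with $P$ a polynomial, are dense. Their products are near-normal, so they have the required property by Theorem 1.

Fix $M,K,L,S,S'$ and a ball $\mathcal X$ with rational center and radius. Consider the admissible tuples $(z_1,\dots,z_M,\theta,\theta')$ in which $\delta$ has distinct entries and the parameters are inequivalent. They form a relatively open subset of an affine space, which is a countable union of compact sets $C$.

For each $C$, let $E_C$ be the set of densities under which some tuple in $C$ gives equal ranking distributions on $\mathcal X$. Ranking probabilities are jointly continuous in the density and the tuple, because translation is continuous in $L^1$. By compactness, $E_C$ is closed. It misses the dense set above, so it is nowhere dense. There are countably many sets $E_C$ in all, and the complement of their union is the required dense $G_\delta$. ∎

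*Proof of Corollary 2.* Normalize $\delta_M=\delta'_M=0$ and fix the numbers of types in the two models. Each parameter ranges over a manifold of dimension at most $d=S(KL+1)+M-2$. Let $H(\theta,\theta',x)$ be the sum of squared differences between the two models' best-in-set probabilities (for Theorem 1) or first-choice probabilities (for Theorem 2). This function is real-analytic.

If $\theta$ meets the theorem's hypothesis and $\theta'$ is inequivalent to it, then $H(\theta,\theta',\cdot)\not\equiv0$. At each of its zeros there is thus a multi-index $\alpha$ with $\partial_x^\alpha H=0$ and $\nabla_x\partial_x^\alpha H\neq0$.

Hence the tuples $(\theta,\theta',x_1,\dots,x_N)$ at which identification fails lie in countably many manifolds, indexed by $(\alpha_1,\dots,\alpha_N)$. Each has dimension at most $2d+NK-N<NK$, so its projection to $(x_1,\dots,x_N)$ has measure zero. ∎

### A.5 Examples of Non-Identifiable Models

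*Proof of Proposition 1.* We use matrices $W$ whose only nonzero row is the first, denoted $\xi\in\mathbb R^L$. The deterministic utilities are then $v=\delta+x(1)a(\xi)$, where $x(1)$ is the first agent characteristic and $a(\xi)_m=\xi\cdot z_m$.

**(a)** Since $L=M-1$, there are vectors $\xi_1,\dots,\xi_M$ with $a(\xi_s)=e_s$ modulo constants. For $c>0$, give equal shares to the types $c\xi_1,\dots,c\xi_M$. The resulting ranking distribution is invariant under permutations of the alternatives. It is therefore uniform for every $x$ and every $c$, while different values of $c$ give inequivalent parameters.

For the other two parts, let $\kappa_1,\dots,\kappa_R$ be linear forms on $\mathbb R^M$ and let $D\ge0$ be an integer. Since $L\ge2$, there are nonzero $h_r\in\mathbb R^L$ with $\kappa_r(a(h_r))=0$. Form the convolution

$$\nu=[\xi_0]*([h_1]-[0])^{*(D+1)}*\cdots*([h_R]-[0])^{*(D+1)}.$$

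This measure has total mass zero. It is nonzero, because its Fourier transform is a product of nonzero analytic functions. We can choose $\xi_0$ and the $h_r$ so that its support avoids the origin and lies in any prescribed ball around the origin.

Integration against $\nu$ takes a difference of order $D+1$ in each direction $h_r$. For every $x$, it therefore annihilates every function of $\kappa_r(v)$, and every $P(v)e^{\kappa_r(v)}$ with $P$ a polynomial of degree at most $D$. The normalized positive and negative parts of $\nu$ define two inequivalent parameters, under which these functions have equal averages.

**(b)** Take the forms $v_i-v_j$. The probability that $i$ beats $j$ is a function of the corresponding form.

**(c)** By rescaling, assume the Gamma distribution has rate 1. Let $U$ be the open set of vectors $v$ that are ordered in the same way as $\delta$. For $v\in U$, split the integral defining a ranking probability according to how the utilities $u_m$ interleave with the entries of $v$. On each piece the density is either zero or a polynomial in $(u,v)$ times $e^{\sum_m(v_m-u_m)}$.

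Integrate the utilities one at a time, from the largest down. Each limit of integration is another utility, an entry of $v$, or $+\infty$. So on $U$, every ranking probability is a finite sum of terms $P(v)e^{\kappa(v)}$ with $\kappa$ linear.

Apply the construction to all the forms $\kappa$ that occur, with $D$ the largest degree. Since $\mathcal X$ is bounded, we can make the support of $\nu$ small enough that $v\in U$ for all types and all $x\in\mathcal X$. The two models then have the same ranking distribution on $\mathcal X$. ∎
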